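# Are Irrelevant Trajectories Harmless in Offline RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline reinforcement learning (RL) is credited with an oracle property: only the coverage of the target policy should matter. For adaptively collected data, however, existing guarantees multiply this coverage by the ambient dimension or by the information gain of the whole dataset. We show that the loss is real. Irrelevant trajectories can make pessimistic value iteration fail at every penalty level, however well the optimal policy is covered.

We then prove that the loss is avoidable. Assuming only that the data are compliant with a linear or kernel Markov decision process (MDP), one algorithm competes with every policy and every sub-dataset chosen in hindsight. It pays for the rank or information gain of that sub-dataset, while the remaining data and the ambient dimension enter only through a logarithm. For a sub-dataset of rank $r$, horizon $H$ and $A$ actions, the coefficient is of order $H\sqrt{r\log A}$ up to other logarithms, which we show is optimal. The main tool is a regression estimator for adaptive designs that is accurate on all subsets of the design at once. The result is statistical: the algorithm is not computationally efficient.

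## 1 Introduction

Offline RL learns from logs that already exist. Such logs often pool many tasks and many versions of a system, each version trained on the logs before it. Only a small part may bear on a given target policy, and the learner is not told which part.

Jin, Yang and Wang (2020) give a theory suited to this situation. They assume only *compliance*, which allows actions to be chosen adaptively or adversarially. For a $d$-dimensional linear MDP, their pessimistic value iteration (PEVI) has suboptimality at most
$$
2\beta\sum_{h=1}^H\mathbb E_{\pi^*}\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}},\qquad \beta=\tilde O(dH),
$$
where $\Lambda_h$ is the regularized Gram matrix at step $h$. The sum involves only the coverage of the optimal policy $\pi^*$, which they call the oracle property. Yet $\beta$ still charges for every direction, relevant or not. An oracle that knew the relevant trajectories could work in their span and avoid this charge. Two obstacles stand in the way of imitating it:

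(i) *contamination*: adaptively chosen irrelevant data bias least squares even in well-covered directions;

(ii) *cherry-picking*: a search over sub-datasets favors those with lucky rewards, and such sub-datasets are not compliant.

This leads to our question:

> *Under compliance alone, can a learner do as well as an oracle that discards the irrelevant trajectories in hindsight?*

The answer is yes, up to a logarithm. We make four contributions.

(i) We show that PEVI lacks this property for every value of $\beta$ (Proposition 3.1).

(ii) For regression with an adaptive design, we construct one estimator whose error on every subset is governed by the complexity of that subset (Theorem 3.3).

(iii) For linear and kernel MDPs, we prove an oracle inequality over all policies and all sub-datasets (Theorem 4.1). For example, suppose that $n$ demonstrations with features of rank $r$ are hidden in an otherwise adversarial compliant dataset. The learner then matches the demonstrator up to $\tilde O(H^2\sqrt{r/n})$ (Corollary 4.2).

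(iv) We prove that no algorithm can improve the coefficient $H\sqrt{r\log A}$ (Theorem 4.3).

### 1.1 Related Works

The closest guarantee for adaptive data is due to Zanette, Wainwright and Brunskill (2021). After rescaling values to $[0,H]$, their actor-critic method attains $\tilde O(\sqrt d H)\sum_h\|\mathbb E_\pi\phi\|_{\Lambda_h^{-1}}$ against any policy $\pi$. It is efficient and needs a weaker closure condition than ours. Nguyen-Tang et al. (2023) obtain gap-dependent rates for adaptive data, also with polynomial dependence on $d$. We replace $d$ by the complexity of the best sub-dataset. To our knowledge, no earlier result does so for adaptive data.

More is known for independent data. Xiong et al. (2023) sharpen PEVI under uniform coverage. Uehara and Sun (2022) give bounds involving the rank of the sampling distribution, and Tran et al. (2026) exploit sparsity of the model. Amortila et al. (2026) give evaluation bounds whose leading term is dimension-free. Under adaptive designs, the error of least squares in a single direction can grow with the dimension (Lattimore, 2023; Lin et al., 2023; Chandak et al., 2026). Proposition 3.1 is an instance of that known effect. Theorem 3.3 extends the confidence ellipsoid of Abbasi-Yadkori et al. (2011) from the whole design to all of its subsets, at the cost of a logarithm and a change of estimator.

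Several tools are borrowed. Testing Bellman residuals against a family of functions follows Zanette and Wainwright (2022). The exponential-weights comparison follows Zanette et al. (2021) and Xie et al. (2021). Our tests resemble the experts of Ben-David et al. (2009) and abstain when uncertain, as in Li et al. (2008). Our pivot selection is a form of online row sampling (Cohen et al., 2016), analyzed by a concavity argument like that of Chen et al. (2022). Describing a function by a few data points is sample compression (Littlestone and Warmuth, 1986), and a related subsampling appears in RL in Wang et al. (2020). Finally, we control adaptivity through a dominating measure, as in smoothed analysis (Haghtalab et al., 2021). We obtain that measure by a standard factorization argument (see Pisier, 2012).

## 2 Preliminaries

### 2.1 Episodic MDP and Performance Metric

We consider an episodic MDP with a standard Borel state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, horizon $H$, transition kernels $\mathcal P_h$, and possibly random rewards in $[0,1]$. Its Bellman operator is
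$$
(\mathbb B_hV)(s,a)=\mathbb E[r_h+V(s_{h+1})\mid s_h=s,\ a_h=a].
$$
Fix an initial state $x$. For a policy $\pi$ started at $x$, we write $\mathbb E_\pi$ for the expectation over its trajectory and $d_h^\pi$ for the law of $(s_h,a_h)$. We measure a learned policy $\hat\pi$ against any comparator $\pi$ by
$$
\mathrm{SubOpt}(\hat\pi;\pi)=V_1^\pi(x)-V_1^{\hat\pi}(x).
$$

**Assumption 2.1 (Linear structure).** The learner knows $R\ge1$ and a measurable map $\phi$ from $\mathcal S\times\mathcal A$ into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le R$. For each $h$ and each measurable $V:\mathcal S\to[0,H]$, there is $w_h(V)\in\mathcal H$ with $\|w_h(V)\|\le H$ and $\mathbb B_hV=\langle\phi,w_h(V)\rangle$.

Both models of Jin et al. (2020) satisfy this after their features are multiplied by $R$. For the linear MDP, $R=2\sqrt d$. For the kernel model, $R=\max\{1,R_Q\}$, where $R_Q$ is their norm bound. A unit ridge in our scaling is a ridge of $R^{-2}$ in theirs.

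### 2.2 Data Collecting Process and Sub-Datasets

The dataset $\mathcal D$ consists of $K$ trajectories. Write $z_h^\tau=(x_h^\tau,a_h^\tau)$ and $\phi_h^\tau=\phi(z_h^\tau)$.

**Assumption 2.2 (Compliance; Jin et al., 2020).** For all $h$ and $\tau$, given $\{z_h^j\}_{j\le\tau}$ and $\{(r_h^j,x_{h+1}^j)\}_{j<\tau}$, the pair $(r_h^\tau,x_{h+1}^\tau)$ has the law that the MDP assigns to $z_h^\tau$ at step $h$.

For $I\subseteq[K]$, let
$$
\Lambda_h(I)=\mathrm{Id}+\sum_{\tau\in I}\phi_h^\tau(\phi_h^\tau)^\top .
$$
The *complexity* $\gamma_h(I)$ is either the rank of $\{\phi_h^\tau\}_{\tau\in I}$ or the information gain $\log\det\Lambda_h(I)$. Our results hold with either choice. We set $\gamma_{H+1}=0$ and drop $h$ when the step is fixed. The letter $C$ denotes absolute constants that may change from line to line.

## 3 How Do Irrelevant Trajectories Hurt?

We first exhibit the harm in a one-step problem, and then remove it in the special case of regression.

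### 3.1 Contamination of Least Squares

**Proposition 3.1 (Failure of PEVI).** Run PEVI with its original scaling, unit ridge and a fixed tie-breaking rule. For each $n$, there are a linear MDP with $H=1$, $A=2$ and $d=4n+2$, and a compliant dataset with $K=8n$, with the following properties. The optimal action at $x$ is observed $n$ times. With probability at least $1-2e^{-n/2}$, the suboptimality of PEVI at $x$ is at least $1/24$ for every $\beta\ge0$.

*Proof.* Let $e_1,e_2,f_1,\dots,f_{4n}$ be orthonormal. The two actions at $x$ have features $e_1,e_2$ and deterministic rewards $\mu_1=7/12$ and $\mu_2=1/2$. Other states have feature $f_j$ and a fair Bernoulli reward, or feature $(e_a+f_j)/2$ and deterministic reward $(\mu_a+1/2)/2$.

The experimenter observes each $e_a$ $n$ times and each $f_j$ once. By Hoeffding's inequality, with the stated probability each Bernoulli outcome occurs at least $n$ times. Set $y_1=1$ and $y_2=0$. For each $a$, the experimenter then observes $(e_a+f_j)/2$ for $n$ indices $j$ whose reward was $y_a$.

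Minimizing the ridge loss over the coefficients of the $f_j$ leaves, for the coefficient $t$ of $e_a$, the objective
$$
n(t-\mu_a)^2+\frac{2n}{9}\Big(t-\mu_a-\frac{1-y_a}{2}\Big)^2+t^2 .
$$
Its minimizer is $n(11\mu_a+1-y_a)/(11n+9)$, which is larger for $a=2$. The two penalties are equal by the symmetry of the design. Truncation can at most create a tie, and we name the actions so that a tie gives action 2 probability at least $1/2$. ∎

### 3.2 A Remedy in a Special Case: Regression

Consider features $\phi_1,\dots,\phi_K$ of norm at most $R$, and set
$$
\varepsilon=\frac1{HK},\qquad \delta=\frac{\varepsilon}{R\sqrt K},\qquad N_0=\lceil 2H/\delta\rceil+1 .
$$
For a set $J\subseteq[K]$ of *pivots*, let $(b_j)_{j\in J}$ be the Gram–Schmidt vectors of $(\phi_j)_{j\in J}$ in increasing order of $j$. We set $b_j=0$ if $\phi_j$ lies in the span of the earlier pivots. Define
$$
D_J(v)=\mathrm{dist}\big(v,\ \mathrm{span}\{\phi_j:j\in J\}\big),\qquad \rho_\tau(J)=D_{J\cap[\tau]}(\phi_\tau).
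$$

**Definition 3.2 (Probe).** A pivot set $J$ and a vector $c\in\mathbb Z^J$ with $\|c\|_\infty\le N_0$ define the probe $\alpha\in\mathbb R^K$ given by
$$
p_\tau=\delta\sum_{j\in J,\,j\le\tau}c_j\langle b_j,\phi_\tau\rangle,\qquad 
\alpha_\tau=\mathrm{sign}(p_\tau)\big(|p_\tau|-2H\rho_\tau(J)-\varepsilon\big)_+ .
$$

A probe guesses the estimation error along the pivots and extrapolates it to the other points. It keeps only the part that must be present if the guess is right. For fixed $(J,c)$, the entry $\alpha_\tau$ depends only on $\phi_1,\dots,\phi_\tau$. A probe therefore cannot select observations by their own noise.

**Theorem 3.3 (Accuracy on all subsets).** Let $y_\tau=\langle\phi_\tau,w\rangle+\epsilon_\tau$ with $\|w\|\le H$. Suppose that $\epsilon_\tau$ is centered and $H$-sub-Gaussian given $\phi_\tau$ and the earlier observations. Let $\zeta_0=\log(4HKR/\xi)$ for $\xi\in(0,1)$, and let $c_0$ be a large absolute constant. Choose any $\hat w$ with $\|\hat w\|\le H$ such that
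$$
\Big|\sum_{\tau=1}^K\alpha_\tau\big(y_\tau-\langle\phi_\tau,\hat w\rangle\big)\Big|\le c_0H\sqrt{(1+|J|)\zeta_0}\,(1+\|\alpha\|_2)\tag{3.1}
$$
for every probe $\alpha$ with pivot set $J$, and every $J$. With probability at least $1-\xi$, such a $\hat w$ exists and satisfies
$$
\|\hat w-w\|_{\Lambda(I)}^2\le CH^2\big(1+\gamma(I)\big)\zeta_0\qquad\text{for all }I\subseteq[K].
$$

The proof is in Section 5.1. The set $I$ may depend on all the responses, and the estimator does not know it.

## 4 Irrelevant Trajectories Are Provably Harmless

Section 4.1 presents the algorithm, Section 4.2 its guarantee, and Section 4.3 the lower bound.

### 4.1 Pessimism with Probes

In an MDP, the regression target involves a value function that is itself learned from the data. We describe that function by pivots too. Set
$$
\zeta=\log(2AHKR/\xi),\quad \eta=\frac{\varepsilon}{4H^2},\quad T=\Big\lceil\frac{\log A}{\eta\varepsilon}\Big\rceil,\quad N=TN_0 .
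$$
For pivots $J$ at step $h$, let $\mathcal Q_h(J)$ be the finite class of functions
$$
q_{J,c,t}(z)=\mathbf 1\{D_J(\phi(z))\le1\}\Big(\delta\sum_{j\in J}c_j\langle b_j,\phi(z)\rangle-t\big(HD_J(\phi(z))+\varepsilon\big)\Big),
$$
where $c\in\mathbb Z^J$, $\|c\|_\infty\le N$ and $t\in\{0,\dots,N\}$. These functions are additive in $(c,t)$. Each $q$ defines the softmax policy $\pi_q(a\mid s)\propto\exp(\eta q(s,a))$.

Let $\mathcal W_h$ be the set of $w$ with $\|w\|\le H$ and $0\le\langle\phi,w\rangle\le H-h+1$ everywhere. For $w\in\mathcal W_h$, define $Q_{J,w}=q_{J,c,1}$ with $c_j=\lfloor\langle b_j,w\rangle/\delta\rfloor$. Projecting $w$ onto the span of the pivots changes $\langle\phi,w\rangle$ by at most $HD_J(\phi)$. Rounding changes it by at most $\delta R\sqrt K=\varepsilon$. Hence
$$
0\le\langle\phi,w\rangle-Q_{J,w}\le 2H\min\{1,D_J(\phi)\}+2\varepsilon .\tag{4.1}
$$

For a function $V$ and an integer $m\ge0$, let $\mathcal C_h(V,m)$ be the set of $w\in\mathcal W_h$ such that
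$$
\Big|\sum_{\tau=1}^K\alpha_\tau\big(r_h^\tau+V(x_{h+1}^\tau)-\langle\phi_h^\tau,w\rangle\big)\Big|\le c_0H\sqrt{(1+|J|+m)\zeta}\,(1+\|\alpha\|_2)\tag{4.2}
$$
for every step-$h$ probe $\alpha$ with pivot set $J$, and every $J$.

> **Algorithm 1 (Pessimism with probes).** Input: $\mathcal D$ and $x$.
>
> 1. A *candidate* consists of pivot sets $J_1,\dots,J_H$ and a policy with $\pi_h=\pi_{q_h}$ for some $q_h\in\mathcal Q_h(J_h)$. Set $J_{H+1}=\emptyset$.
> 2. Given a candidate and vectors $w_h\in\mathcal W_h$, set $V_{H+1}=0$, $Q_h=Q_{J_h,w_h}$ and $V_h(s)=\langle Q_h(s,\cdot),\pi_h(\cdot\mid s)\rangle_+$. Call $(w_h)$ *feasible* if $w_h\in\mathcal C_h(V_{h+1},|J_{h+1}|)$ for all $h$.
> 3. Score the candidate by the least value of $V_1(x)$ over feasible sequences, or by $0$ if there are none.
> 4. Output the policy $\hat\pi$ of a candidate with the highest score.

There are finitely many candidates and finitely many values of $V_1(x)$, so both extrema are attained.

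### 4.2 Oracle Inequality over All Sub-Datasets

**Theorem 4.1 (Oracle inequality).** Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-\xi$. For every initial state $x$, every policy $\pi$ and all $I_1,\dots,I_H\subseteq[K]$,
$$
\mathrm{SubOpt}(\hat\pi;\pi)\le\sum_{h=1}^H\beta_h\big\|\mathbb E_\pi\phi(s_h,a_h)\big\|_{\Lambda_h(I_h)^{-1}}
+8H\sum_{h=1}^H\mathbb E_\pi\min\big\{1,\|\phi(s_h,a_h)\|_{\Lambda_h(I_h)^{-1}}\big\}+\frac4K,
$$
where
$$
\beta_h=CH\sqrt{\big(1+\gamma_h(I_h)+\gamma_{h+1}(I_{h+1})\big)\zeta}.
$$
When $\gamma_h$ is the rank, the expectation in the second sum may be replaced by the probability that $\phi(s_h,a_h)\notin\mathrm{span}\{\phi_h^\tau\}_{\tau\in I_h}$.

The proof is in Section 5.2. Three aspects deserve comment.

**Monotone Guarantee.** The sets $I_h$ may depend on the whole dataset and on the true MDP. Adding compliant trajectories only enlarges the choice of sets. The best bound can therefore grow only through the term $\log K$ in $\zeta$.

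**Comparison with Existing Bounds.** The second sum is the intrinsic uncertainty of Jin et al. (2020), computed on the sub-dataset, with coefficient $O(H)$. Take $I_h=[K]$ and use the rank. Rescaling inflates the norms by at most $2\sqrt d$, so we recover their linear bound up to a factor $O(\sqrt\zeta)$ and the term $4/K$. If the data span the features of $\pi$, the second sum disappears. What remains has the form of the bound of Zanette et al. (2021).

**Limitations.** Algorithm 1 searches over exponentially many candidates and probes. We do not know whether an efficient algorithm has the same guarantee. Unlike that of PEVI, its output depends on the initial state.

We next suppose that useful samples are hidden somewhere in the dataset. Let $\Sigma_h^\pi=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$.

**Corollary 4.2 (Hidden demonstrations).** Under Assumptions 2.1 and 2.2, fix $x$ and $\pi$. Suppose that for each $h$ there are $n_h\ge1$ i.i.d. draws from $d_h^\pi$, possibly on an enlarged probability space. Suppose that with probability at least $1-\xi$, for every $h$, these draws occur among the $z_h^\tau$ at distinct unknown indices. Let $\gamma^\pi$ be either $\max_h\mathrm{rank}\,\Sigma_h^\pi$ or $\max_h\log\det(\mathrm{Id}+n_h\Sigma_h^\pi)$. Then
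$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi;\pi)\le CH\sqrt{(1+\gamma^\pi)\zeta}\,\sum_{h=1}^Hn_h^{-1/2}+2H\xi .
$$

The proof is in Appendix B.3.

With $n$ demonstrations of rank $r$, the rate is $H^2\sqrt{r\zeta/n}$. At the same level of coverage, and up to logarithms, Jin et al. (2020) give $dH^2\sqrt{r/n}$ and Zanette et al. (2021) give $H^2\sqrt{d/n}$.

If instead the eigenvalues of $\Sigma_h^\pi$ are $O(j^{-p})$ with $p>1$, the rate is $O(H^2\sqrt\zeta\,n^{-(p-1)/(2p)})$. This needs no condition on the spectrum of the kernel itself. The information gain of the full dataset may even be linear in $K$.

**Single-Policy Coverage.** The hidden samples need not come from $\pi$. Suppose that $n$ of the trajectories are i.i.d., with step-$h$ law at least $d_h^\pi/C^*$. Rejection sampling and a Chernoff bound verify the hypothesis with $n_h=\lfloor n/(2C^*)\rfloor$, provided that $He^{-n/(8C^*)}\le\xi$.

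### 4.3 Minimax Optimality: Information-Theoretic Lower Bound

The coefficient $\beta_h$ contains the product of a rank and $\log A$. This product is necessary.

**Theorem 4.3 (Lower bound).** Let $H\ge3$, let $r,k,n'\ge1$ and $n\ge rk$ be integers, and let $A=2^{k+1}$. For every algorithm, there are a linear MDP with $A$ actions and dimension $O(rA)$, a state $x$, a deterministic policy $\pi$, and a compliant dataset with $K=2n+n'$ such that:

(i) $\mathrm{rank}\,\Sigma_h^\pi\le r+1$ for all $h$;

(ii) $n$ trajectories start at $x$ with the action of $\pi$, and $n'$ others are conditionally i.i.d. with step-$h$ law at least $d_h^\pi/3$ for all $h\ge2$;

(iii) the output $\hat\pi$ of the algorithm satisfies
$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi;\pi)\ge\frac H{240}\sqrt{\frac{rk}{n}} .
$$

Section 5.3 gives the construction and Appendix C its analysis.

Take $n'=24H^2n$ and $\xi=1/(2n)$. Corollary 4.2 then applies with $n_1=n$ and $n_h=4H^2n$ for $h\ge2$, and gives $CH\sqrt{r\log(AHn)/n}$. The two bounds match up to an absolute constant when $A\ge Hn$, and up to $\sqrt{\log(Hn)}$ always. This establishes optimality of the coefficient. We do not claim that all $H$ terms of the sum are needed simultaneously.

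## 5 Proof Sketch

This section derives the upper bounds from three lemmas and constructs the hard instance. The appendices supply all remaining steps.

### 5.1 Accuracy on All Subsets

The first lemma finds a few pivots that represent a subset in time order.

**Lemma 5.1 (Pivots).** Fix the features, a set $I\subseteq[K]$ and the law of a random vector $v\in\mathcal H$. There is $J\subseteq I$ with
$$
|J|\le4\gamma(I),\qquad \sum_{\tau\in I}\rho_\tau(J)^2\le4\gamma(I),\qquad 
\mathbb E\min\{1,D_J(v)\}\le4\,\mathbb E\min\{1,\|v\|_{\Lambda(I)^{-1}}\}.
$$
When $\gamma$ is the rank, $J$ can be chosen so that its features have the same span as those of $I$.

The second lemma shows that a large error on $I$ is detected by some probe, whatever the other data are.

**Lemma 5.2 (Detection).** Let $J\subseteq I$, $\|\Delta\|\le2H$ and $\beta\ge H$. Suppose that
$$
\sum_\tau\alpha_\tau\langle\phi_\tau,\Delta\rangle\le2\beta(1+\|\alpha\|_2)
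$$
for every probe with pivot set $J$. Then
$$
\|\Delta\|_{\Lambda(I)}\le7\beta+4H\Big(\sum_{\tau\in I}\rho_\tau(J)^2\Big)^{1/2}.
$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.3.* Fix $(J,c)$ and let $S=H^{-1}\sum_\tau\alpha_\tau\epsilon_\tau$. For each real $u$, successive conditioning gives $\mathbb E\exp(uS-u^2\|\alpha\|_2^2/2)\le1$. Averaging over a standard Gaussian $u$ shows that
$$
M=(1+\|\alpha\|_2^2)^{-1/2}\exp\Big(\frac{S^2}{2(1+\|\alpha\|_2^2)}\Big)\tag{5.1}
$$
has mean at most one.

There are at most $(K(2N_0+1))^m$ probes with $m$ pivots, and each has $\|\alpha\|_2\le e^{C\zeta_0}$. Apply Markov's inequality, assigning total failure probability $\xi2^{-m-1}$ to the probes with $m$ pivots. With probability at least $1-\xi$, the true $w$ then satisfies (3.1) for all probes.

On this event $\hat w$ exists. Subtracting the constraints for $w$ and $\hat w$ shows that $\Delta=\hat w-w$ meets the hypothesis of Lemma 5.2 with $\beta=c_0H\sqrt{(1+|J|)\zeta_0}$. For a given $I$, take $J$ from Lemma 5.1. ∎

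### 5.2 Suboptimality of Algorithm 1

Let $\mathcal V_h(J)$ consist of the functions $s\mapsto\langle q(s,\cdot),\pi_{q'}(\cdot\mid s)\rangle$, clipped to $[0,H-h+1]$, where $q,q'\in\mathcal Q_h(J)$. Let $\mathcal V_{H+1}(\emptyset)=\{0\}$. By (4.1), every $V_h$ formed in Algorithm 1 belongs to $\mathcal V_h(J_h)$.

**Lemma 5.3 (Validity).** With probability at least $1-\xi$, we have $w_h(V)\in\mathcal C_h(V,|J'|)$ for all $h$, all $J'$ and all $V\in\mathcal V_{h+1}(J')$.

The difficulty is that $V$ depends on the states $x_{h+1}^j$ for $j\in J'$, which are outcomes of the very transitions being tested. Appendix B shows that each such state costs only $O(\zeta)$ in the union bound, even when $\mathcal S$ is infinite.

*Proof of Theorem 4.1.* We work on the event of Lemma 5.3.

**Step 1: Scores are pessimistic.** Take any candidate, with policy $\pi'$. Choosing $w_h=w_h(V_{h+1})$ backward in $h$ gives a feasible sequence. By (4.1), $Q_h\le\mathbb B_hV_{h+1}$. Since true values are nonnegative, induction gives $V_h\le V_h^{\pi'}$. So each score is at most the true value of its candidate. It follows that $V_1^{\hat\pi}(x)$ is at least the score of every candidate.

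**Step 2: Candidates that compete with $\pi$.** Given $\pi$ and $(I_h)$, choose $J_h$ by Lemma 5.1 with $v=\phi(s_h,a_h)$ under $\pi$. For $t=1,\dots,T$, define recursively
$$
\pi_h^t(a\mid s)\propto\exp\Big(\eta\sum_{i<t}Q_h^i(s,a)\Big),
$$
and let $(w_h^t,Q_h^t,V_h^t)_h$ attain the score of $\pi^t$ with these pivots. Each $\pi^t$ is a candidate, by additivity in $(c,t)$ and the choice $N=TN_0$.

For gains in an interval of length $L$, exponential weights has regret at most $\eta^{-1}\log A+\eta TL^2/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $Q_h^t\in[-4H,H]$ by (4.1). Thus, at every state,
$$
\frac1T\sum_{t=1}^T\langle Q_h^t,\pi_h-\pi_h^t\rangle\le2\varepsilon .\tag{5.2}
$$
Telescoping along the trajectory of $\pi$ and using $V_h^t\ge\langle Q_h^t,\pi_h^t\rangle$ gives
$$
V_1^\pi(x)-V_1^t(x)=\sum_h\mathbb E_\pi[\mathbb B_hV_{h+1}^t-V_h^t]\le\sum_h\mathbb E_\pi\big[\mathbb B_hV_{h+1}^t-Q_h^t+\langle Q_h^t,\pi_h-\pi_h^t\rangle\big].
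$$
Let $\Delta_h=T^{-1}\sum_t\big(w_h(V_{h+1}^t)-w_h^t\big)$. Averaging over $t$ and applying Step 1, (4.1) and (5.2), we obtain
$$
\mathrm{SubOpt}(\hat\pi;\pi)\le\sum_h\mathbb E_\pi\big[\langle\phi,\Delta_h\rangle+2H\min\{1,D_{J_h}(\phi)\}\big]+\frac4K,\tag{5.3}
$$
where $\phi=\phi(s_h,a_h)$ in the $h$-th term.

**Step 3: The error on the sub-dataset.** Both $w_h(V_{h+1}^t)$ and $w_h^t$ belong to $\mathcal C_h(V_{h+1}^t,|J_{h+1}|)$. Apply Lemma 5.2 to their difference, with $\beta=c_0H\sqrt{(1+|J_h|+|J_{h+1}|)\zeta}$. Together with Lemma 5.1, the definition of $\mathcal W_h$ and convexity, this gives
$$
\|\Delta_h\|_{\Lambda_h(I_h)}\le\beta_h,\qquad\|\Delta_h\|\le2H,\qquad\sup_z|\langle\phi(z),\Delta_h\rangle|\le H .\tag{5.4}
$$
The Cauchy–Schwarz inequality bounds the first term of (5.3), and Lemma 5.1 bounds the second. In the rank case, $D_{J_h}$ vanishes on the span of the features in $I_h$, which gives the last claim. ∎

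### 5.3 Construction of a Hard Instance

The learner must choose between two branches. The experimenter demonstrates a good strategy on one branch and a statistically indistinguishable decoy on the other.

**MDP.** The states are $x$, $x'$, two absorbing states $x_+$ and $x_-$, and the tuples $(g,i,j,s)\in[2]\times[r]\times[k]\times\{\pm1\}$. The reward is one at $x_+$ and zero elsewhere. Actions are pairs $(u,\sigma)\in\{\pm1\}^k\times[2]$.

The unknown parameters are matrices $B^1,B^2\in\{\pm1\}^{r\times k}$ and *keys* $\kappa(g,i,u)\in[2]$. Let $\theta=\frac15\sqrt{rk/n}$. The transitions are as follows.

- At $x$, action $(u,\sigma)$ enters branch $g=\sigma$. The pair $(i,j)$ is uniform, and the sign $s$ has probability $(1+\theta sB_{ij}^g)/2$.
- At $x'$, the next state is a uniformly random tuple.
- At $(g,i,j,s)$, an action with $u_j\ne s$ is *neutral* and leads to $x_+$ or $x_-$ with equal probability.
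- At $(g,i,j,s)$, an action with $u_j=s$ has type $(g,i,u,\sigma)$. It leads to $x_+$ if $\sigma=\kappa(g,i,u)$, and to $x_-$ otherwise.

Assign one coordinate vector to each type $(g,i,u,\sigma)$, to the neutral type, to each branch at $x$, and to each of $x'$, $x_+$ and $x_-$. These $2rA+6$ features do not depend on the parameters, and rewards and transitions are linear in them. Padding to dimension $16(2rA+6)$ meets the norm conditions of Jin et al. (2020).

**Dataset.** Draw the matrices, the keys and a branch $g^*$ independently and uniformly. In the first phase, the experimenter enters each branch $n$ times from $x$ and then takes a neutral action by a fixed rule.

The experimenter next sets $U^{g^*}=B^{g^*}$. For the other branch $g$, it draws $U^g$ afresh from the posterior of $B^g$ given the first phase.

In the second phase, it starts $n'$ trajectories at $x'$. At $(g,i,j,s)$ it plays $(U_i^g,\kappa(g,i,U_i^g))$, where $U_i^g$ is row $i$ of $U^g$. At the absorbing states it always plays one fixed action.

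The comparator $\pi$ enters branch $g^*$ by the action used in the first phase, and then acts as in the second phase.

## A Proofs for Pivots and Probes

### A.1 Proof of Lemma 5.1

**Rank.** Scan $I$ in increasing order and select each index whose feature enlarges the span. Then $|J|=\gamma(I)$ and $\rho_\tau(J)=0$ on $I$. The operator $\Lambda(I)$ preserves this span and is the identity on its orthogonal complement. Hence $D_J(v)\le\|v\|_{\Lambda(I)^{-1}}$.

**Information gain.** Scan $I$ in increasing order. Let $\Pi$ be the projection onto the orthogonal complement of the pivots selected so far. Select $\tau$ with probability $u/(1+u)$, where $u=\langle\phi_\tau,\Pi\phi_\tau\rangle$. A selection subtracts $\Pi\phi_\tau\phi_\tau^\top\Pi/u$ from $\Pi$. The updated projection $\Pi_\tau$ therefore has conditional mean $F_\tau(\Pi)$, where
$$
F_\tau(B)=B-\frac{B\phi_\tau\phi_\tau^\top B}{1+\langle\phi_\tau,B\phi_\tau\rangle}.
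$$
For positive semidefinite $B$ and any $y\in\mathcal H$,
$$
\langle y,F_\tau(B)y\rangle=\min_{t\in\mathbb R}\big\{\langle y-t\phi_\tau,B(y-t\phi_\tau)\rangle+t^2\big\}.
$$
So $F_\tau$ is monotone and concave.

Write $\Lambda_\tau=\Lambda(I\cap[\tau])$. The Sherman–Morrison formula gives $F_\tau(\Lambda_{\tau-1}^{-1})=\Lambda_\tau^{-1}$ for $\tau\in I$. By induction and Jensen's inequality,
$$
\mathbb E\,\Pi_\tau\preceq\Lambda_\tau^{-1}.\tag{A.1}
$$
Since $u/(1+u)=\langle\phi_\tau,F_\tau(\Pi)\phi_\tau\rangle$, we obtain
$$
\mathbb P(\tau\in J)=\mathbb E\,\rho_\tau(J)^2\le\|\phi_\tau\|^2_{\Lambda_\tau^{-1}}=1-\frac{\det\Lambda_{\tau-1}}{\det\Lambda_\tau}\le\log\frac{\det\Lambda_\tau}{\det\Lambda_{\tau-1}} .
$$
Summing shows that both $|J|$ and $\sum_{\tau\in I}\rho_\tau(J)^2$ have mean at most $\gamma(I)$.

By (A.1) and Jensen's inequality, also $\mathbb E_J\min\{1,D_J(v)\}\le\min\{1,\|v\|_{\Lambda(I)^{-1}}\}$ for each fixed $v$. By Markov's inequality, each of the three required bounds fails with probability at most $1/4$. Some $J$ therefore satisfies all three. ∎

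### A.2 Proof of Lemma 5.2

Take the probe with $c_j=\lfloor\langle b_j,\Delta\rangle/\delta\rfloor$. Let $g_\tau=\langle\phi_\tau,\Delta\rangle$ and $t_\tau=2H\rho_\tau(J)+\varepsilon$. Projecting onto the pivots up to time $\tau$ and rounding give $|p_\tau-g_\tau|\le t_\tau$. Soft thresholding at $t_\tau$ then ensures, for every $\tau\in[K]$,
$$
\alpha_\tau g_\tau\ge\alpha_\tau^2,\qquad|g_\tau|\le|\alpha_\tau|+2t_\tau .
$$
The first inequality holds outside $I$ as well, so the other data cannot cancel the signal. With the hypothesis, it gives $\|\alpha\|_2^2\le2\beta(1+\|\alpha\|_2)$. Since $\beta\ge1$, this implies $\|\alpha\|_2\le3\beta$. The second inequality now gives
$$
\|\Delta\|_{\Lambda(I)}\le\|\Delta\|+\Big(\sum_{\tau\in I}g_\tau^2\Big)^{1/2}\le2H+3\beta+4H\Big(\sum_{\tau\in I}\rho_\tau(J)^2\Big)^{1/2}+2\varepsilon\sqrt K .
$$
Finally, $2H+2\varepsilon\sqrt K\le4\beta$. ∎

## B Proofs for Pessimism with Probes

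In Sections B.1 and B.2 we fix $h$ and write $z_\tau=z_h^\tau$, $r_\tau=r_h^\tau$ and $y_\tau=x_{h+1}^\tau$.

### B.1 A Dominating Measure

**Lemma B.1.** There are a nonrandom probability measure $\nu$ and jointly measurable densities $p(\cdot\mid z)=d\mathcal P_h(\cdot\mid z)/d\nu$ such that $\sum_\tau\mathbb E\,p(y_\tau\mid z_\tau)\le12R^2K$.

*Proof.* Let $f$ be measurable with $|f|\le1$. Apply Assumption 2.1 to $Hf_+$ and $Hf_-$ and subtract. This shows that $\int f\,d\mathcal P_h(\cdot\mid z)=\langle\phi(z),u\rangle$ for some $u$ with $\|u\|\le2$. Hence, for every finite combination,
$$
\Big\|\sum_ic_i\mathcal P_h(\cdot\mid z_i')\Big\|_1\le2\Big\|\sum_ic_i\phi(z_i')\Big\|,\tag{B.1}
$$
where $\|\cdot\|_1$ is the total mass of the variation.

Choose a sequence $(z_i')$ whose features are dense in the range of $\phi$. By (B.1), the measure $\nu_0=\sum_i2^{-i}\mathcal P_h(\cdot\mid z_i')$ dominates every $\mathcal P_h(\cdot\mid z)$. Since $\mathcal S$ is standard Borel, the densities $p_0(y\mid z)$ can be chosen jointly measurable.

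Let $Z_1,Z_2,\dots$ be i.i.d. from the average of the laws of $z_1,\dots,z_K$. Define $g(y)=(\mathbb E\,p_0(y\mid Z_1)^2)^{1/2}$, and let $\sigma_i$ be independent uniform signs. By the law of large numbers, Fatou's lemma, Khintchine's inequality and (B.1),
$$
\int g\,d\nu_0\le\liminf_{m\to\infty}\mathbb E\int\Big(\frac1m\sum_{i\le m}p_0(y\mid Z_i)^2\Big)^{1/2}d\nu_0(y)
\le\sup_m\frac{2\sqrt2}{\sqrt m}\,\mathbb E\Big\|\sum_{i\le m}\sigma_i\phi(Z_i)\Big\|\le3R .
$$
Set $d\nu=(1+g)\,d\nu_0/a$, where the normalizer satisfies $a\le4R$. Then $p=ap_0/(1+g)$, and compliance gives
$$
\frac1K\sum_\tau\mathbb E\,p(y_\tau\mid z_\tau)=a\int\frac{g^2}{1+g}\,d\nu_0\le12R^2 .\qquad∎
$$

### B.2 Proof of Lemma 5.3

Every $V\in\mathcal V_{h+1}(J')$ takes values in $[0,H-h]$, so $w_h(V)\in\mathcal W_h$. It remains to verify (4.2) for the residuals $\epsilon_\tau(V)=r_\tau+V(y_\tau)-\mathbb B_hV(z_\tau)$.

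Let $L=24R^2KH/\xi$. By Lemma B.1, the event $\mathcal G=\{\max_\tau p(y_\tau\mid z_\tau)\le L\}$ has probability at least $1-\xi/(2H)$.

**Labels.** A *label* specifies:

- the pair $(J,c)$ of a probe;
- a set $J'$ and one action for each $j\in J'$;
- the integer parameters of two functions $q,q'$.

The set of labels is nonrandom. At most $e^{C(1+m)\zeta}$ labels have $|J|+|J'|=m$. A label and the states $(y_j)_{j\in J'}$ determine a function $V$ measurably. Every pair $(\alpha,V)$ that we must control arises from some label.

**Change of measure.** Fix a label. Let $P$ be the law of the sequence $(z_\tau,r_\tau,y_\tau)_{\tau\le K}$ with the rewards at indices in $J'$ deleted. Factor $P$ in time order into the conditional laws of each $z_\tau$ and of each outcome. By compliance and the tower property, the outcome kernels are those of the MDP.

Let $\tilde P$ use the same kernels, except that $y_j$ is drawn from $\nu$ for $j\in J'$. Then
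$$
\frac{dP}{d\tilde P}=\prod_{j\in J'}p(y_j\mid z_j).
$$
Under $\tilde P$, the states $(y_j)_{j\in J'}$ can be drawn before everything else. Given them, $V$ is fixed. For each $\tau\notin J'$, the residual $\epsilon_\tau(V)$ is then centered and $H$-sub-Gaussian given the past and $z_\tau$, which also determine $\alpha_\tau$.

Define $M$ by (5.1) with $S=H^{-1}\sum_{\tau\notin J'}\alpha_\tau\epsilon_\tau(V)$. As in Section 5.1, $\mathbb E_{\tilde P}M\le1$. Therefore
$$
\mathbb E_P[M\mathbf 1_{\mathcal G}]\le L^{|J'|}.
$$

**Union bound.** Apply Markov's inequality, assigning total failure probability $2^{-m-1}\xi/(2H)$ to the labels with $|J|+|J'|=m$. With probability at least $1-\xi/H$, every label satisfies $\log M\le C(1+m)\zeta$. Since $\|\alpha\|_2\le e^{C\zeta}$, this gives
$$
|S|\le C\sqrt{(1+m)\zeta}\,(1+\|\alpha\|_2).
$$
The omitted indices in $J'$ contribute at most $H\sqrt{|J'|}\,\|\alpha\|_2$ to $|\sum_\tau\alpha_\tau\epsilon_\tau(V)|$. Thus (4.2) holds when $c_0$ is large enough. A union bound over $h$ completes the proof. ∎

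### B.3 Proof of Corollary 4.2

Fix $h$ and write $n=n_h$. Let $v_1,\dots,v_n$ be the features of the i.i.d. draws, let $G=\sum_iv_iv_i^\top$, and let $\hat\gamma_h$ be their complexity. Then $\mathbb E\hat\gamma_h\le\gamma^\pi$. For the rank, this holds because each $v_i$ lies in the range of $\Sigma_h^\pi$. For the information gain, it follows from the concavity of $\log\det$.

Outside an event of probability $2\xi$, which costs at most $2H\xi$, we may use (5.3) and (5.4) with $I_h$ equal to the positions of these draws. We bound the two terms of (5.3) in turn.

**The linear term.** Let $\mathcal K$ be the set of $\Delta$ with $\|\Delta\|\le2H$ and $\sup_z|\langle\phi(z),\Delta\rangle|\le H$. By (5.4),
$$
\mathbb E_\pi\langle\phi,\Delta_h\rangle\le\frac{\beta_h}{\sqrt n}+\sup_{\Delta\in\mathcal K}\Big\langle\mathbb E_\pi\phi-\frac1n\sum_iv_i,\ \Delta\Big\rangle .
$$
By Jensen's inequality, $\mathbb E\beta_h\le CH\sqrt{(1+\gamma^\pi)\zeta}$.

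Every $\Delta\in\mathcal K$ satisfies $\|\Delta\|^2_{n\mathrm{Id}+G}\le5nH^2$. By symmetrization and the Cauchy–Schwarz inequality, the supremum has mean at most
$$
\frac{2\sqrt5H}{\sqrt n}\Big(\mathbb E\,\mathrm{tr}\big(G(n\mathrm{Id}+G)^{-1}\big)\Big)^{1/2}\le2\sqrt5H\sqrt{\gamma^\pi/n}.
$$

**The distance term.** Let $v_{n+1}$ be a fresh draw. For the information gain, define
$$
a_i=\mathbb E\min\big\{1,\|v_i\|^2_{(\mathrm{Id}+\sum_{j<i}v_jv_j^\top)^{-1}}\big\}.
$$
This sequence is nonincreasing. Since $\min\{1,u\}\le2\log(1+u)$, we have $\sum_{i\le n}a_i\le2\,\mathbb E\hat\gamma_h$. Hence $a_{n+1}\le2\gamma^\pi/n$. By Lemma 5.1 and Jensen's inequality, the distance term has mean at most $8H\sqrt{2\gamma^\pi/n}$.

For the rank, let $a_i$ instead be the probability that $v_i$ lies outside the span of its predecessors. The same argument gives $a_{n+1}\le\min\{1,\gamma^\pi/n\}\le\sqrt{\gamma^\pi/n}$.

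Summing over $h$ proves the claim. The term $4/K$ is absorbed because $n_h\le K$. ∎

## C Proof of Minimax Optimality

We analyze the construction of Section 5.3.

**Claims (i) and (ii).** For fixed parameters, the experimenter acts only on past observations and private randomness, so the dataset is compliant. The comparator uses one feature at step 1, at most $r+1$ at step 2, and at most two afterwards. This proves (i).

At step 2, the comparator visits each state with probability at most $(1+\theta)/(2rk)$. The second phase visits each with probability $1/(4rk)$. The ratio is at most 3, and the two act identically on branch $g^*$ from then on. This proves (ii).

**Value of the comparator.** Its action at step 2 uses a correct key with probability $(1+\theta)/2$ and is neutral otherwise. Hence
$$
V_1^\pi(x)=(H-2)\Big(\frac34+\frac\theta4\Big).\tag{C.1}
$$

**Indistinguishability.** Let $\mathcal F$ be generated by the dataset, the algorithm's randomness, the matrices $U^1,U^2$ and the keys $\kappa(g,i,U_i^g)$.

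For either value of $g^*$, and independently across branches, the first-phase data of branch $g$ together with $U^g$ have the same law as those data together with $B^g$. The revealed keys are independent and uniform. The second phase depends only on the $U^g$, the revealed keys and fresh randomness. Therefore $g^*$ is uniform given $\mathcal F$.

Let $m_{ij}^g$ be the posterior mean of $B_{ij}^g$ after the first phase. If $g=g^*$, then $B^g=U^g$. Otherwise $B^g$ keeps its first-phase posterior. Thus
$$
\mathbb E[U_{ij}^gB_{ij}^g\mid\mathcal F]=\frac{1+U_{ij}^gm_{ij}^g}{2}\le\frac{1+|m_{ij}^g|}{2}.\tag{C.2}
$$

**Value of the learner.** Consider a state $(g,i,j,s)$ with $s\ne U_{ij}^g$. Every action there is neutral or requires an unrevealed key. Unrevealed keys are uniform and independent of $\mathcal F$ and of $(B^1,B^2)$. So any action at such a state reaches $x_+$ with conditional probability $1/2$. At the remaining states, that probability is at most one.

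Let $\bar m^g$ be the average of $|m_{ij}^g|$ over $(i,j)$. On entering branch $g$, the event $s=U_{ij}^g$ has probability equal to the average of $(1+\theta U_{ij}^gB_{ij}^g)/2$. With (C.2), this gives
$$
\mathbb E[V_1^{\hat\pi}(x)\mid\mathcal F]\le(H-2)\Big(\frac34+\frac\theta8\big(1+\max_g\bar m^g\big)\Big).\tag{C.3}
$$

**Information in the first phase.** The posterior factorizes over the cells $(g,i,j)$. For one cell, $\mathbb E|m_{ij}^g|$ is the total variation distance between the laws of its observations under $B_{ij}^g=1$ and $B_{ij}^g=-1$. The Kullback–Leibler divergence between these laws is
$$
\frac n{rk}\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3n\theta^2}{rk}=\frac3{25}.
$$
Pinsker's inequality gives $\mathbb E|m_{ij}^g|\le\sqrt{3/50}<1/4$. Hence $\mathbb E\max_g\bar m^g\le\mathbb E\bar m^1+\mathbb E\bar m^2\le1/2$.

Combining (C.1) and (C.3),
$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi;\pi)\ge\frac{(H-2)\theta}{16}\ge\frac H{240}\sqrt{\frac{rk}n}.
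$$
This expectation averages over the matrices, the keys and $g^*$. Some fixed choice of them therefore satisfies the same bound, which proves (iii). ∎
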